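# A Slicing Approach for Chasing Convex Functions with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Online optimization with switching cost admits competitive algorithms for arbitrary convex costs when every cost function is revealed. Much less is known when the decision-maker sees only the value it pays. In this paper, an oblivious adversary chooses a new Lipschitz convex function $f_t$ in every round, only $f_t(x_t)$ is observed, and the benchmark is the best trajectory in hindsight. We prove that in every fixed dimension the optimal competitive ratio over $T$ rounds is $(\log^* T)^{\Theta(1)}$, where $\log^*$ is the iterated logarithm. The upper bound is attained by a randomized algorithm named Slice Search. Its guarantee has no additive term and needs no curvature, bounded domain or variation budget. It also covers nonconvex costs within a constant factor of convex ones, and unknown switching costs within a constant factor of the distance.

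## 1 INTRODUCTION

In data center management, power generation and online control, changing a decision has a price. In online optimization with switching cost, a decision-maker picks $x_t$ in round $t$ and pays a main cost $f_t(x_t)$ plus a switching cost $c(x_t,x_{t-1})$. Its competitive ratio compares the total with the cost of the best trajectory in hindsight. When the $f_t$ are convex and $c$ is a norm, this is known as convex function chasing.

Most of the theory assumes that $f_t$ is revealed in full. Shi et al. [2023] studied competitive ratios when only the incurred values are observed, and asked what the optimal ratio is under such feedback. Their main cost is one fixed function plus noise, so all past observations remain informative. The applications above are driven by costs that change. For those, the basic question is whether a small competitive ratio is possible at all. Comparing two points takes a paid move, the function may change during the move, and the optimal trajectory may pay $O(1)$ over the whole horizon.

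We show that the price of bandit feedback is polynomial in $\log^*T$. The contributions are listed below and summarized in Table 1.

- Section 4 gives the Race Test, which finds the cheaper of two options when they can only be tried one at a time and an adversary controls how fast cost accumulates.
- Section 5 gives our main result. Slice Search has competitive ratio $(2\kappa\log^*T)^{2^{O(d)}}$ in dimension $d$, where $\kappa$ accounts for the Lipschitz constant, the nonconvexity and the uncertainty about $c$.
- Section 6 shows that a power of $\log^*T$ is necessary, and that deterministic algorithms need a power of $T$.

| Algorithms | Main costs | Feedback | Competitive ratio |
|---|---|---|---|
| Sellke [2020] | Adversarial, convex | All of $f_t$, before moving | $d+1$ |
| Shi et al. [2023] | One fixed function | Noisy value | Constant $+\,o(1)$ |
| Slice Search (Theorem 2) | Adversarial, nearly convex | $f_t(x_t)$ | $(2\kappa\log^*T)^{2^{O(d)}}$ |
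| Any randomized (Theorem 3) | Adversarial, convex | $f_t(x_t)$ | $\Omega_d((\log^*T)^{d/(d+1)})$ |
| Any deterministic (Theorem 3) | Adversarial, convex | $f_t(x_t)$ | $\Omega(T^{d/(d+1)})$ |

Table 1: Competitive ratios under different kinds of feedback.

We know of no earlier ratio subpolynomial in $T$ for general Lipschitz convex costs with bandit feedback.

### 1.1 RELATED WORKS

Section 1.1.1 covers the optimization problem, and Section 1.1.2 covers the combinatorial tools.

#### 1.1.1 Online Optimization with Switching Cost

Friedman and Linial [1993] introduced convex body chasing. Bubeck et al. [2019] gave the first competitive algorithm in every dimension. Argue et al. [2020] and Sellke [2020] reduced the ratio to $O(d)$, and Lin et al. [2020] treated nonconvex costs under a growth condition. All of these algorithms see the cost functions.

From Bubeck et al. [2019] we borrow induction on the dimension, phases that halve or double a scale, the potential for those phases, and the use of convex combinations of trajectories. Their algorithm locates the optimal trajectory by computing with the revealed requests. Ours has to locate it by experiment.

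With bandit feedback, Shi et al. [2023] obtained asymptotically constant ratios for a fixed function in a reproducing kernel Hilbert space. Bhuyan et al. [2026] proved sublinear dynamic regret for quadratic costs with unknown curvature and revealed stochastic minimizers. Regret has also been studied for convex bandits with a moving benchmark [Zhao et al., 2021] and for finitely many arms with switching costs [Dekel et al., 2014, Koren et al., 2017]. These regret bounds are polynomial in $T$, so they give no small competitive ratio when the optimal cost is small.

#### 1.1.2 Iterated Logarithms

Cole and Vishkin [1986] shrink a range of integers exponentially by recording a binary position at which neighbors differ. Bun et al. [2015] use a related recursion in private learning. The Race Test applies this idea to time stamps. The added difficulty is that the time stamps depend on the test's own random choices. Our lower bound uses a version of the random increasing sequences of Gravin et al. [2023], whose order statistics cannot be told apart.

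## 2 PROBLEM FORMULATION

Let $\mathcal X\subseteq\mathbb R^d$ be a known closed convex set, let $x_0\in\mathcal X$, and let $\|\cdot\|$ be the Euclidean norm. The functions $f_1,\dots,f_T$ and $c$ are fixed in advance and unknown. In round $t$ the algorithm chooses $x_t\in\mathcal X$ and then observes $f_t(x_t)$. A number $\kappa\ge1$ satisfying the following assumptions is known.

**Assumption 1.** *For each $t$ there is a convex 1-Lipschitz function $g_t:\mathcal X\to[0,\infty)$ with $g_t\le f_t\le\kappa g_t$.*

**Assumption 2.** *$\|x-y\|\le c(x,y)\le\kappa\|x-y\|$ for all $x,y\in\mathcal X$.*

Nonnegative convex $L$-Lipschitz functions with $L\ge1$ satisfy Assumption 1 with $g_t=f_t/L$ and $\kappa=L$. The assumption also holds, with $\kappa=L/\lambda$, for nonnegative functions with a minimizer $z_t$ such that
$$\lambda\|x-z_t\|\le f_t(x)-f_t(z_t)\le L\|x-z_t\|,\qquad 0<\lambda\le1\le L.$$
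This second class contains the nonconvex Lipschitz functions that obey the growth condition of Shi et al. [2023]. Here their shapes and minimizers may change in every round.

Write $\mathrm{ALG}=\sum_t[f_t(x_t)+c(x_t,x_{t-1})]$, and let $\mathrm{OPT}$ be the infimum of this sum over all trajectories from $x_0$. The *competitive ratio* $CR$ is the least number with $\mathbb E\,\mathrm{ALG}\le CR\cdot\mathrm{OPT}$ on every instance.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. We write $\ell=\log^*T$ for the least integer with $T<\mathrm{tow}(\ell)$. Time $t$ is the moment after round $t$, and $(s,t]$ denotes rounds $s+1,\dots,t$.

## 3 PRELIMINARY: HOW TO DEAL WITH CONSTRAINTS AND UNKNOWN SWITCHING COST

The *$f$-cost* of a trajectory is $\sum_t[f_t(x_t)+\|x_t-x_{t-1}\|]$. Its *$g$-cost* is the same sum with $g_t$ in place of $f_t$. An algorithm can compute its own $f$-cost.

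An algorithm has *basic ratio* $\Gamma$ if its expected $f$-cost is at most $\Gamma$ times the $g$-cost of every trajectory from $x_0$. This must hold on all instances with fewer than $\mathrm{tow}(\ell)$ rounds, with the algorithm told $\ell$ but not the number of rounds. By Assumptions 1 and 2, basic ratio $\Gamma$ implies $CR\le\kappa\Gamma$. In particular, $c$ never needs to be observed.

**Lemma 1.** *An algorithm with basic ratio $\Gamma$ on $\mathbb R^d$ for parameter $2\kappa$ yields one with basic ratio $\Gamma$ on any closed convex $\mathcal X\subseteq\mathbb R^d$ for parameter $\kappa$.*

*Proof.* See Section 1 of the Supplementary Material. □

## 4 HOW TO DEAL WITH BANDIT FEEDBACK: RACE TEST

Suppose that we use one of two options until a budget is spent, and call this a *step*. A step on the cheaper option should last longer. However, the rate at which cost accumulates can change enormously between steps, so comparing durations directly does not work.

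We model this with two arms, $A$ and $B$. Time starts at 0. A step on arm $X$ begun at time $s$ ends at an integer time $X(s)>s$, or never. The functions $A(\cdot)$ and $B(\cdot)$ are fixed and unknown. Each step begins when the previous one ends. A *string* is a maximal sequence of consecutive steps on one arm.

A *clock* consists of a deadline $T'<\mathrm{tow}(\ell)$ and a set of rounds in $(0,T']$ called *ticks*. Fix a clock and an integer $C\ge1$, and designate one arm *cheap* and the other *expensive*. A run is *regular* if:

- it ends by time $T'$;
- every step on the cheap arm contains between 1 and $C$ ticks;
- every string on the expensive arm contains at most one tick.

The test knows $C$ and $\ell$, but it does not see the ticks.

The idea is as follows. If string lengths are random, a round fixed in advance is unlikely to fall in an expensive string. So it is enough to select a round from a short list that depends only on the clock, and to report the arm used in that round. We find such a round from the binary expansions of the time stamps. Sometimes this locates it only approximately, and a second, coarser randomization handles that case.

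For distinct integers $x,y\ge0$, let $\mathrm{ht}(x,y)$ be the largest $h$ such that $(\min(x,y),\max(x,y)]$ contains a multiple of $2^h$. Put $\mathrm{ht}(x,x)=-1$. The parameters are
$$N=12\ell+1,\quad \rho=576\,\ell N^2C^2,\quad P=2\rho C,\quad W=10P^2,\quad K=16\,\ell P(4NW)^2 .$$

A *block of type $X$* is an $A$-string followed by a $B$-string. Both lengths are drawn uniformly from $\{K+1,\dots,2K\}$, and the $X$-string gets $\rho K$ extra steps. An *epoch* is a group of blocks of type $A$ followed by a group of blocks of type $B$. Both group sizes are uniform on $\{W+1,\dots,2W\}$. All draws are independent.

**Algorithm 1** Race Test

1. Play $N$ epochs. Let block $i$ occupy $(s_{i-1},s_i]$.
2. Let $\alpha$ index the last block of the first epoch and $\omega$ the last block overall. Set $\psi_0(t)=t$.
3. For $k=0,1,\dots$, put $h_i=\mathrm{ht}(\psi_k(s_{i-1}),\psi_k(s_i))$ for $\alpha<i\le\omega$, and proceed as follows.
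   - **Peak.** If $h_{i-1}<h_i>h_{i+1}$ for some $i$, take the first such $i$. Find the round $t$ of block $i$ that maximizes $\mathrm{ht}(\psi_k(t-1),\psi_k(t))$. Return the arm used in round $t$.
   - **Valley.** Otherwise let $v$ minimize $h_i$. If $\min(v-\alpha,\omega-v)\ge10W$, return the type of block $v$.
   - **Continue.** Otherwise replace $[\alpha,\omega]$ by the longer of $[\alpha,v]$ and $[v,\omega]$, shortened by $4P$ at each end. Set $\psi_{k+1}(t)=\mathrm{ht}(\psi_k(s_v),\psi_k(t))$.

**Theorem 1.** *Algorithm 1 takes at most $m(C,\ell):=4NW(\rho+4)K=(2C\ell)^{O(1)}$ steps. For any functions $A(\cdot),B(\cdot)$, any clock and either choice of cheap arm,*
$$\Pr(\text{the run is regular and returns the expensive arm})\le1/4 .$$

*Proof.* See Section 2 of the Supplementary Material. □

The slack $C$ matters for the next section, where an arm is itself an online algorithm whose cost is known only up to its competitive ratio.

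## 5 HOW TO DEAL WITH SWITCHING COST: SLICE SEARCH

Comparing fixed points is not enough in dimension two or more. The costs may form a narrow valley that keeps shifting sideways. Every fixed point is then expensive, while the optimal trajectory sits far along the valley and pays almost nothing. We therefore compare two parallel *slices*, playing on each with the algorithm for dimension $d-1$.

Given a center $y$, a scale $r>0$, a direction $e\in\{\pm e_1,\dots,\pm e_d\}$ and an offset $a\in[-30,25]$, define
$$
\begin{aligned}
A&=\{x:\langle e,x-y\rangle=ar,\ \|x-y\|_\infty\le50r\},\\
B&=\{x:\langle e,x-y\rangle=(a+1)r,\ \|x-y\|_\infty\le100r\}.
\end{aligned}\tag{1}
$$
For an interval of rounds $I$, let $V_X(I)$ be the least $g$-cost over $I$ of a trajectory in slice $X$, with no charge for reaching its first point. Projecting one slice onto the other from a cheap trajectory gives the following comparison.

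**Lemma 2.** *Let $0<\gamma\le1/(400d)$. Suppose a trajectory starting from $u$ has $g$-cost at most $\gamma r$ over an interval $I_0$. Put $D=\|u-y\|_\infty/r$ and $\beta=\langle e,u-y\rangle/r-a$. For every interval $I\subseteq I_0$:*

- *(Near case.) If $-2\gamma\le\beta\le-\gamma$ and $D\le40$, then $V_A(I)\le3\gamma V_B(I)+r$.*
- *(Far case.) If $\beta\ge2$ and $D\le20\beta$, then $V_B(I)\le V_A(I)+r$.*

*Proof.* See Section 3 of the Supplementary Material. □

We give $B$ a budget $\gamma^{-1/2}$ times that of $A$. Then $A$ is the cheap arm in the near case and $B$ is the cheap arm in the far case. Scanning over $a$ thus locates one coordinate of $u$. A scan may take many rounds, but its cost is limited by the budgets.

In dimension 0, staying put has basic ratio $\kappa$. For $d\ge1$, let $\Gamma\ge1$ be the basic ratio available on slices, by induction and Lemma 1. Set
$$\Lambda=200\kappa d,\quad C=\lceil8q\Gamma\rceil,\quad m=m(C,\ell),\quad\sigma=20dmC,\quad\gamma=\sigma^{-2},$$
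where $q$ is the least positive odd integer with
$$m2^{-q}\le1/12,\qquad 2d(55\sigma^2+1)\exp(-q/18)\le1/75.\tag{2}$$
Since $m$ and $\sigma$ are polynomially bounded in $q,\Gamma,\ell,d$, we have $q=O(\log(2\Gamma\ell d))$.

Put $\eta_A=\Lambda r$ and $\eta_B=\sigma\Lambda r$. A *trial* on slice $X$ starts a fresh copy of the lower-dimensional algorithm at the center of $X$. It ends with the first round in which that copy's $f$-cost reaches $4\Gamma\eta_X$. A *step* on $X$ consists of $q$ consecutive trials.

**Algorithm 2** Slice Search on $\mathbb R^d$

Start with $y=x_0$ and $r=0$. Repeat the following *phase* until the input ends.

1. If $r=0$, play $y$ until interrupted.
2. For each direction $e$ and each $a\in\gamma\mathbb Z\cap[-30,25]$, run the Race Test $q$ times on the slices (1). The majority answer is the *verdict* for $(e,a)$.
3. For each $e$, let $a_e$ be the least offset with verdict $A$, if there is one.
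4. If all $2d$ offsets $a_e$ exist, **contract**: set $y\leftarrow y+r\sum_ia_{e_i}e_i$ and then $r\leftarrow r/2$. Otherwise **expand**: set $r\leftarrow2r$.

**Interrupt.** Whenever a value $f_t(x_t)>\Lambda r$ is observed, end the phase at once, keep $y$, and set $r\leftarrow2f_t(x_t)/\Lambda$.

**Theorem 2.** *There is an absolute constant $b$ such that, under Assumptions 1 and 2, Algorithm 2 combined with Lemma 1 satisfies*
$$\mathbb E\,\mathrm{ALG}\le(2\kappa\log^*T)^{3b^d}\cdot\mathrm{OPT}$$
*for all $d,T\ge1$ and every closed convex $\mathcal X\subseteq\mathbb R^d$.*

*Proof.* See Section 4 of the Supplementary Material. □

For convex costs, the theorem extends to the noise model of Shi et al. [2023]. As in their competitive bounds, the main cost must then be bounded away from zero.

**Corollary 1.** *Let Assumption 2 hold, and let each $f_t$ be convex, $\kappa$-Lipschitz and at least $C_0>0$. Suppose the algorithm observes $f_t(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent, zero-mean and $R$-subGaussian. Running it on the positive parts of the observations gives $CR\le(1+R/C_0)(2\kappa\log^*T)^{3b^d}$.*

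*Proof.* See Section 5 of the Supplementary Material. □

## 6 LOWER BOUNDS

Both the randomization and the iterated logarithm in Theorem 2 are needed, even for exactly convex costs and a known switching cost.

**Theorem 3.** *Let $\mathcal X=\mathbb R^d$ with $d\ge1$, and let $\kappa=1$. Every deterministic algorithm has $CR\ge T^{d/(d+1)}/2$. Every randomized algorithm has $CR=\Omega_d((\log^*T)^{d/(d+1)})$.*

*Proof.* See Section 6 of the Supplementary Material. □

Theorems 2 and 3 together give the following.

**Corollary 2.** *For fixed $d\ge1$ and $\kappa\ge1$, the optimal competitive ratio on $\mathbb R^d$ with bandit feedback is $(\log^*T)^{\Theta(1)}$.*

## 7 CONCLUSION

We determined, up to the exponent, how the competitive ratio of Lipschitz convex function chasing depends on the horizon under bandit feedback. The result is theoretical, since the constants in Slice Search are far too large for practical use. Two questions remain open. The first is the exponent of $\log^*T$, which lies between $d/(d+1)$ and $2^{O(d)}$. The second is whether exactly convex costs admit a ratio polynomial in both $d$ and $\log T$.

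---

# Supplementary Material

## 1 PROOF OF LEMMA 1

Let $\Pi$ be the Euclidean projection onto $\mathcal X$, and define
$$\tilde f_t(x)=f_t(\Pi x)+\|x-\Pi x\|,\qquad\tilde g_t(x)=\inf_{z\in\mathcal X}\{g_t(z)+\|x-z\|\}.$$
The function $\tilde g_t$ is nonnegative, convex and 1-Lipschitz. It equals $g_t$ on $\mathcal X$ and is at most $\tilde f_t$.

For $z\in\mathcal X$ we have $g_t(\Pi x)\le g_t(z)+\|\Pi x-z\|\le g_t(z)+\|x-z\|$. Hence both $g_t(\Pi x)$ and $\|x-\Pi x\|$ are at most $\tilde g_t(x)$, and $\tilde f_t\le2\kappa\tilde g_t$.

Run the given algorithm on $(\tilde f_t)$ and play the projections of its points. The feedback it needs can be computed from the observed values. Since $\Pi$ is nonexpansive, the $f$-cost of the projected trajectory is at most the $\tilde f$-cost of the original one. □

## 2 PROOF OF THEOREM 1

Between two odd multiples of $2^h$ lies a multiple of $2^{h+1}$. So each nonempty finite interval of positive integers has a unique element divisible by the highest power of two. For $x\le y\le z$ it follows that
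$$\mathrm{ht}(x,z)=\max\{\mathrm{ht}(x,y),\mathrm{ht}(y,z)\},\quad\text{and the two terms differ if }x<y<z.\tag{3}$$

### 2.1 The loop returns at a level $k<\ell$

We claim that whenever a level $k\le\ell$ is reached:

- $\omega-\alpha\ge(24\ell-12k)W$;
- on $[s_\alpha,s_\omega]$, the function $\psi_k$ is monotone with integer values in $[0,\mathrm{tow}(\ell-k))$;
- $\psi_k$ is strictly monotone along $s_\alpha,\dots,s_\omega$.

This holds for $k=0$. Suppose it holds for some $k<\ell$ and there is no peak. Consecutive $h_i$ differ by (3), so they strictly decrease up to index $v$ and strictly increase after it. Again by (3), $\mathrm{ht}(\psi_k(s_v),\psi_k(t))$ is monotone in $t$ on each side of $s_v$. At $t=s_i$ it equals $h_i$ for $i>v$ and $h_{i+1}$ for $i<v$. These values lie in $[0,\mathrm{tow}(\ell-k-1))$. Continuing discards fewer than $10W+8P\le12W$ blocks. This proves the claim.

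At level $\ell$ the function $\psi_\ell$ would be both zero and strictly monotone, so that level is never reached.

### 2.2 The functions $\psi_k$ depend only on the clock

Let $\mu(t)$ count the ticks in $(0,t]$, and put $\nu(t)=\lfloor\mu(t)/K\rfloor$. Let $b_j$ be the first time at which $\nu=j$.

In a regular run, a block of the cheap type has between $(\rho+1)K$ and $(\rho+2)KC+1$ ticks. A block of the expensive type has between $K$ and $2KC+1$ ticks. So the increase of $\nu$ over a block lies in
$$[\rho,P]\ \text{ for the cheap type},\qquad[1,3C]\ \text{ for the expensive type}.\tag{4}$$
There are at most $n:=4NW$ blocks, so $\nu\le M:=nP$ throughout a regular run.

Put $t^\pm=b_{\nu(t)\pm3P}$. Wherever the expressions make sense, define
$$\Psi_0(t)=t,\qquad\Psi_k^\pm(t)=\mathrm{ht}(\Psi_k(t),\Psi_k(t^\pm)),\qquad\Psi_{k+1}=\min\{\Psi_k^-,\Psi_k^+\}.$$
These partial functions are determined by the clock alone.

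**Claim.** *At every level $k$ reached by a regular run, $\psi_k=\Psi_k$ on $[s_\alpha,s_\omega]$. If that level has no peak, then*
$$\Psi_k^-<\Psi_k^+\ \text{ on }[s_{v+4P},s_{\omega-4P}],\qquad\Psi_k^->\Psi_k^+\ \text{ on }[s_{\alpha+4P},s_{v-4P}],\tag{5}$$
*where an interval whose indices are in the wrong order is empty.*

*Proof.* The identity holds at level 0. Assume it at level $k$, assume there is no peak, and take $t$ in the first interval of (5). By (4), $s_v<t^-<t<t^+<s_\omega$. Each of $(t^-,t]$ and $(t,t^+]$ increases $\nu$ by $3P$, so each contains a whole block. Call these blocks $i$ and $i'$.

The heights increase to the right of $v$. Hence (3) gives
$$\mathrm{ht}(\psi_k(s_v),\psi_k(t^-))<h_i\le\Psi_k^-(t),\qquad\mathrm{ht}(\psi_k(s_v),\psi_k(t))<h_{i'}\le\Psi_k^+(t).$$
The first chain and (3) show that $\mathrm{ht}(\psi_k(s_v),\psi_k(t))=\Psi_k^-(t)$. The second then gives $\Psi_k^-(t)<\Psi_k^+(t)$.

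The other interval is symmetric. On both intervals we get $\Psi_{k+1}(t)=\mathrm{ht}(\psi_k(s_v),\psi_k(t))$, which is the identity at level $k+1$. □

### 2.3 Errors at a peak

Suppose a regular run selects round $t$ of block $i$ at level $k$. By the Claim and the uniqueness noted before (3), $t$ is the unique maximizer of $\mathrm{ht}(\Psi_k(t-1),\Psi_k(t))$ over blocks $i-1,i,i+1$.

Let $j=\nu(t-1)$. By (4), we have $j<M$ and $t\in(b_j,b_{j+1}]\subseteq(s_{i-2},s_{i+1}]$. So $t$ is the unique maximizer in $(b_j,b_{j+1}]$, and the clock and the pair $(k,j)$ determine it. Thus $t$ belongs to a fixed list of at most $\ell M$ rounds.

If the answer is wrong, $t$ lies in an expensive string. That string follows a cheap string, because the first epoch was discarded. The cheap string ended at a time $s$ with $\mu(s)\in\{\mu(t)-1,\mu(t)\}$.

Fix a round $t$ of the list and the ordinal number of the cheap string, and condition on the history before that string. Its length has $K$ equally likely values. The values compatible with regularity give distinct values of $\mu(s)$, so at most two qualify. The probability of a regular run with a wrong answer at a peak is therefore at most
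$$\ell M\cdot n\cdot2/K=1/8 .$$

### 2.4 Errors at a valley

Call $j$ a *level-$k$ position* if some regular run returns at a valley at level $k$ with $\nu(s_v)=j$. In such a run, each interval in (5) has at least $8W$ blocks and so contains a whole epoch. By (4) and (5),
$$
\begin{aligned}
\Psi_k^-(t)&<\Psi_k^+(t)&&\text{if } j+4P^2<\nu(t)<j+\rho W,\\
\Psi_k^-(t)&>\Psi_k^+(t)&&\text{if } j-\rho W<\nu(t)<j-4P^2 .
\end{aligned}
$$
If two level-$k$ positions satisfied $W\le j'-j\le\rho W$, both inequalities would hold at $t=b_{j+5P^2}$. So any two positions differ by less than $W$ or by more than $\rho W$. The level-$k$ positions are therefore covered by at most $M/(\rho W)+1\le9NC$ fixed intervals of $W$ integers each.

If the answer is wrong, block $v$ lies in a group of the expensive type. By (4), that group increases $\nu$ by at most $6CW$. The preceding group of the cheap type thus ended with $\nu$ in one of at most $9\ell NC$ fixed intervals of $7CW$ integers each.

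Fix such an interval and one of the $N$ groups of the cheap type. Condition on the earlier history and on the string lengths of the group's $2W$ potential blocks. The group size has $W$ equally likely values. Those compatible with regularity give final values of $\nu$ at least $\rho$ apart, so at most $7CW/\rho+1\le8CW/\rho$ qualify. The probability of a regular run with a wrong answer at a valley is therefore at most
$$9\ell NC\cdot N\cdot8C/\rho=1/8 .$$
Adding the two bounds proves the theorem. □

## 3 PROOF OF LEMMA 2

Translate, and rescale space and costs, so that $y=0$ and $r=1$. Let $(u_t)$ be the given trajectory and put $\beta_t=\langle e,u_t\rangle-a$. Then $\|u_t-u\|\le\gamma$ and $|\beta_t-\beta|\le\gamma$.

Given a trajectory $(x_t)$ and weights $\lambda_t\in[0,1]$, put $w_t=\lambda_tx_t+(1-\lambda_t)u_t$. Convexity gives $g_t(w_t)\le\lambda_tg_t(x_t)+g_t(u_t)$. Also
$$w_t-w_{t-1}=\lambda_t(x_t-x_{t-1})+(1-\lambda_t)(u_t-u_{t-1})+(\lambda_t-\lambda_{t-1})(x_{t-1}-u_{t-1}).$$
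Suppose that $\lambda_t\le\lambda$ and
$$|\lambda_t-\lambda_{t-1}|\,\|x_{t-1}-u_{t-1}\|\le141\sqrt d\,\|u_t-u_{t-1}\|.\tag{6}$$
Then the $g$-cost of $(w_t)$ over $I$ is at most $\lambda$ times that of $(x_t)$, plus $142\sqrt d\,\gamma\le1$. It remains to choose the weights.

*Near case.* Let $(x_t)$ attain $V_B(I)$. Here $\beta_t\in[-3\gamma,0]$. Take $\lambda_t=-\beta_t/(1-\beta_t)\in[0,3\gamma]$. Then $\langle e,w_t\rangle=a$ and $\|w_t\|_\infty\le41+300\gamma\le50$, so $w_t\in A$. We have $|\lambda_t-\lambda_{t-1}|\le\|u_t-u_{t-1}\|$ and $\|x_{t-1}-u_{t-1}\|_\infty\le141$, which gives (6).

*Far case.* Let $(x_t)$ attain $V_A(I)$. Here $\beta_t\ge1$ and $\|u_t\|_\infty\le20\beta+\gamma\le21\beta_t$. Take $\lambda_t=1-1/\beta_t$. Then $\langle e,w_t\rangle=a+1$ and $\|w_t\|_\infty\le71$, so $w_t\in B$. The left side of (6) is at most
$$\frac{\|u_t-u_{t-1}\|}{\beta_t\beta_{t-1}}\,\sqrt d\,(50+21\beta_{t-1})\le71\sqrt d\,\|u_t-u_{t-1}\|.\qquad\square$$

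## 4 PROOF OF THEOREM 2

We bound the basic ratio on $\mathbb R^d$. Fix an instance and a comparison trajectory $(u_t)$ with $u_0=x_0$. On a fixed instance the algorithm has finitely many possible executions, so all expectations are finite.

### 4.1 The cost of a phase

Let $\bar r$ be the new scale if the phase is interrupted, and let $\bar r=r$ otherwise. In both cases $\bar r\ge r$.

All points played in the phase lie in the cube $\|x-y\|_\infty\le100r$, whose diameter is at most $\Lambda r$. A trial costs less than $4\Gamma\eta_X$ before its last round. The travel to its starting point, its last move and its last main cost are each at most $\Lambda r$. So the $f$-cost of a trial is at most
$$4\Gamma\eta_X+3\Lambda r\le7\Gamma\eta_X.\tag{7}$$

This leaves out two items per phase. An interrupting value equals $\Lambda\bar r/2$. The travel from the previous phase's last point is at most $360\sqrt d\,r$, because the previous scale is at most $2r$.

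A phase has at most $2d(55\sigma^2+1)q^2m$ trials. Its $f$-cost is therefore at most $Z\bar r$, where $Z=(2d\kappa\ell\Gamma)^{O(1)}$.

### 4.2 The verdicts

Condition on the history at the start of a phase with $r>0$, and let $u$ be the comparison trajectory's position at that time. Let $t^*\le T$ be the last time up to which its $g$-cost since the start of the phase is at most $\gamma r$. Both $u$ and $t^*$ are now fixed.

Consider a pair $(e,a)$ in one of the two cases of Lemma 2. Designate $X=A$ as cheap in the near case and $X=B$ in the far case. An answer or verdict other than $X$ is *wrong*. Pairs in neither case have no wrong verdict.

Condition further on the history before one Race Test for this pair, begun before $t^*$. Define a clock with deadline $t^*$ as follows. Starting from the beginning of the test, place each tick at the first time when $V_X$, taken over the rounds since the previous tick, reaches $\eta_X$. The function $V_X$ is monotone under inclusion and superadditive over adjacent intervals. Hence, for intervals between the start of the test and $t^*$,
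$$\text{no ticks in }I\ \Rightarrow\ V_X(I)<\eta_X,\qquad k\text{ ticks in }I\ \Rightarrow\ V_X(I)\ge(k-1)\eta_X.\tag{8}$$
We check the regularity conditions for a run that finishes uninterrupted by $t^*$.

*Cheap steps have at most $C$ ticks.* The points played in a step form a trajectory in $X$. By (7) and $g_t\le f_t$, the step has $V_X\le7q\Gamma\eta_X\le(C-1)\eta_X$. Now apply (8).

*Expensive strings have at most one tick.* By (7), a string on an arm $Y$ has $V_Y\le mC\eta_Y$. In the near case, Lemma 2 shows that a $B$-string has
$$V_A\le3\gamma mC\sigma\Lambda r+r=\tfrac{3}{20d}\Lambda r+r<\eta_A .$$
In the far case, an $A$-string has $V_B\le mC\Lambda r+r<\eta_B$. Again apply (8).

*Cheap steps contain a tick with high probability.* At the start of a trial on $X$, let $I$ be the longest interval that begins there, ends by $t^*$ and has $V_X(I)<\eta_X$. Some trajectory from the center of $X$ has $g$-cost at most $2\eta_X$ on $I$. The fresh copy therefore has expected $f$-cost at most $2\Gamma\eta_X$ on $I$. By Markov's inequality, it uses up its budget within $I$ with conditional probability at most $1/2$.

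By (8), a step that finishes by $t^*$ without a tick requires this to happen in all of its $q$ trials. So the test contains such a step with probability at most $m2^{-q}\le1/12$.

To apply Theorem 1, sample in advance the internal randomness of a step for each arm and each starting time. Each sample is used at most once, so the law of the execution is unchanged. Treat interrupted or unfinished steps as never ending. This fixes the functions $A(\cdot)$ and $B(\cdot)$ independently of the test's own draws.

It follows that the test finishes uninterrupted by $t^*$ with a wrong answer with conditional probability at most $1/4+1/12=1/3$. The number of such outcomes among the $q$ tests is stochastically dominated by $\mathrm{Bin}(q,1/3)$. By Hoeffding's inequality, it exceeds $q/2$ with probability at most $\exp(-q/18)$. A union bound and (2) give
$$\Pr(\text{the phase completes by }t^*\text{ with some wrong verdict})\le1/75,\tag{9}$$
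where a phase *completes* if it ends by contracting or expanding.

### 4.3 The effect of correct verdicts

Suppose the phase completes with no wrong verdict. Put $\bar u=(u-y)/r$ and $D=\|\bar u\|_\infty$.

If $D\le24$, every direction has a grid offset in the near case, so the phase contracts.

If $D\ge27$, choose $e$ with $\langle e,\bar u\rangle=D$. Every grid offset has $\beta\ge2$ and $D\le\beta+25\le20\beta$. So $a_e$ does not exist, and the phase expands.

Now suppose the phase contracts, so that $D<27$. Offsets $a\le\langle e,\bar u\rangle-2$ are in the far case, so $a_e>\langle e,\bar u\rangle-2$. If $\langle e,\bar u\rangle\le24$, the grid contains a near offset and $a_e\le\langle e,\bar u\rangle+2\gamma$. Otherwise $a_e\le25<\langle e,\bar u\rangle+1$. Writing $y'$ for the new center, we conclude that
$$\text{expansion}\Rightarrow\|u-y\|_\infty>24r,\qquad\text{contraction}\Rightarrow\|u-y'\|_\infty\le2r.\tag{10}$$

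### 4.4 The potential

Following Bubeck et al. [2019], define at the start of each phase
$$\Phi=\max\{10r,\ 2\|u-y\|_\infty-10r\}.$$
Initially $\Phi=0$. Let $U$ be the $g$-cost of the comparison trajectory during the phase. Let $\Phi^+$ be the potential computed with the new center and scale but the old $u$. The next potential satisfies $\Phi'\le\Phi^++2U$.

*Completed phase.* The center moves by at most $30r$ in each coordinate, so $\Phi^+-\Phi\le70r$. If no verdict is wrong, (10) gives $\Phi^+=\Phi-10r$ after an expansion and $\Phi^+=5r\le\Phi-5r$ after a contraction. If the phase ends after $t^*$, then $r<U/\gamma$. With $\mathcal E$ the event in (9), all cases give
$$\Phi^+-\Phi+5\bar r\le75r\,\mathbf 1_{\mathcal E}+75U/\gamma .$$

*Phase interrupted in round $t$.* This includes the case $r=0$. Here $\bar r\ge2r$. If $U>\bar r$, then $\Phi^+-\Phi\le10\bar r\le15U-5\bar r$. If $U\le\bar r$, then
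$$100d\,\bar r=f_t(x_t)/\kappa\le g_t(u_t)+\|u_t-x_t\|\le U+\sqrt d\,\bigl(\|u-y\|_\infty+50\bar r\bigr).$$
So $\|u-y\|_\infty\ge49\bar r$, and $\Phi^+-\Phi=-10(\bar r-r)\le-5\bar r$.

*Phase cut off by the end of the input.* Set $\Phi'=0$, so that $\Phi'-\Phi\le-10\bar r$.

Combining these cases with (9), we get, conditionally on the start of each phase,
$$\mathbb E[\Phi'-\Phi+5\bar r]\le r+77\sigma^2\,\mathbb E\,U .$$
Sum over the at most $T$ phases, using $r\le\bar r$ and the nonnegativity of the final potential. This shows that $4\,\mathbb E\sum\bar r$ is at most $77\sigma^2$ times the $g$-cost of $(u_t)$. By Section 4.1, the basic ratio is at most $20\sigma^2Z$.

### 4.5 The induction

Let $\Gamma_d(\kappa)$ denote this bound on $\mathbb R^d$. By Lemma 1 we may take $\Gamma=\Gamma_{d-1}(2\kappa)$. So for an absolute constant $c_0\ge1$,
$$\Gamma_0(\kappa)=\kappa,\qquad\Gamma_d(\kappa)\le\bigl(2d\kappa\ell\,\Gamma_{d-1}(2\kappa)\bigr)^{c_0}.$$
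Put $b=3c_0$. Since $2d\kappa\ell\le(2\kappa\ell)^d$, $4\kappa\ell\le(2\kappa\ell)^2$ and $c_0(d+2b^{d-1})\le b^d$, induction gives $\Gamma_d(\kappa)\le(2\kappa\ell)^{b^d}$. One more use of Lemma 1 gives $CR\le\kappa\,\Gamma_d(2\kappa)\le(2\kappa\ell)^{3b^d}$. □

## 5 PROOF OF COROLLARY 1

Given the noise, the functions $f'_t=(f_t+\varepsilon_t)_+$ are fixed, nonnegative, convex and $\kappa$-Lipschitz, so Theorem 2 applies to them. Since $\varepsilon_t$ has mean zero and is independent of $x_t$, we have $\mathbb E f_t(x_t)\le\mathbb E f'_t(x_t)$. The optimum for $(f'_t)$ is at most $\mathrm{OPT}+\sum_t|\varepsilon_t|$. Its expectation is at most $\mathrm{OPT}+RT\le(1+R/C_0)\,\mathrm{OPT}$. □

## 6 PROOF OF THEOREM 3

Take $x_0=0$, and let $u$ be uniform in the unit ball.

### 6.1 Deterministic algorithms

Put $\epsilon=T^{-1/(d+1)}$, and let $x_1,\dots,x_T$ be the points played when every observation equals $\epsilon$. The functions $f_t(x)=(\|x-u\|-\|x_t-u\|+\epsilon)_+$ produce exactly these observations, so $\mathrm{ALG}\ge T\epsilon$. Also $\mathbb E f_t(u)\le\epsilon^{d+1}$. Hence $\mathrm{OPT}\le2$ for some $u$.

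### 6.2 A hidden clock

The next construction follows Gravin et al. [2023]. We need the tower height to depend on the number of observed entries, so we include the proof. Write $[S]=\{1,\dots,S\}$.

**Lemma 3.** *Let $S\ge1$ and $Q\ge2$ be integers, and put $T_0=S$ and $T_n=2Q^{T_{n-1}+1}$. For every $n$ there are a random strictly increasing map $\tau:[S]\to[T_n]$ and laws $\pi_1,\dots,\pi_n$ with the following property. For all $k\le n$ and $s_1<\dots<s_k$, the law of $(\tau(s_1),\dots,\tau(s_k))$ is within total variation distance $2n^2/Q$ of $\pi_k$.*

*Proof.* For $n=0$ take the identity. Given the map $\tau'$ for $n-1$, draw $Y_0$ uniformly from $[Q^{T_{n-1}+1}]$ and each $Y_s$ uniformly from $[Q^{\tau'(s)}]$, independently. Put $\tau(s)=Y_0+\dots+Y_s$, which is at most $T_n$.

Condition on $\tau'$ and on all the $Y$'s except $(Y_0,Y_{s_2},\dots,Y_{s_k})$. The vector
$$\bigl(\tau(s_1),\ \tau(s_2)-\tau(s_1),\ \dots,\ \tau(s_k)-\tau(s_{k-1})\bigr)$$
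equals $(Y_0,Y_{s_2},\dots,Y_{s_k})$ with each coordinate shifted by at most a $2/Q$ fraction of its range. So the two laws are within $2k/Q$. The second vector is obtained from $(\tau'(s_2),\dots,\tau'(s_k))$ by a random map that does not depend on the indices. By induction, the total error is at most $2n/Q+2(n-1)^2/Q\le2n^2/Q$. □

### 6.3 Randomized algorithms

**The instance.** For $n\ge8$ set
$$\epsilon=(4\,d!\,n)^{-1/(d+1)},\quad J=n\epsilon/2,\quad p_0=\exp(-(J+1)/\epsilon),\quad S=\lceil1/(\epsilon p_0)\rceil .$$
Take the least integer $Q\ge2$ for which $\delta=2n^2/Q$ satisfies $S^n(1+2SJ/\epsilon)\delta\le\epsilon^d$. Then $S,Q\le\exp(O_d(n^2))$, so $\log^*T_n=O_d(n)$. For large $T$ we can therefore choose $n=\Omega_d(\log^*T)$ with $T_n\le T$.

Draw $u$, the map $\tau$ of Lemma 3, and exponential variables $\xi_1,\dots,\xi_S$ of mean $\epsilon$, all independently. Let
$$f_{\tau(s)}(x)=(\|x-u\|-J-1+\xi_s)_+ ,$$
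and let $f_t=0$ in all other rounds. Moving to $u$ and staying there shows that $\mathbb E\,\mathrm{OPT}\le1+Sp_0\epsilon\le3$. It suffices to prove that every deterministic algorithm has expected cost at least $J/4$. Averaging over the coins of a randomized algorithm then gives $CR\ge J/12=\Omega_d(n^{d/(d+1)})$.

**Reduction to hits.** Modify the algorithm so that it stops moving forever just before its total movement would exceed $J$. The original algorithm pays at least the smaller of $J$ and the modified algorithm's total main cost.

The modified algorithm always has $\|x_t-u\|\le J+1$. At a point $x$ in round $\tau(s)$, it sees a positive value, called a *hit*, with probability $p(x)=p_0\exp(\|x-u\|/\epsilon)$. The function $p$ is $(1/\epsilon)$-Lipschitz on the ball $\|x\|\le J$.

By memorylessness, the value of a hit is exponential with mean $\epsilon$, whatever $u$, $\tau$ and the past are. We may therefore draw the successive hit values in advance, independently of everything else. By Chebyshev's inequality, the first $n$ of them sum to at least $J$ with probability at least $1/2$. Condition on all these values, and let $H$ be the number of hits. It remains to show that $\Pr(H<n)\le1/2$.

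Let $z_k$ be the point played at the $k$-th hit, and put $G_k=\mathbb E[\exp(-\|z_k-u\|/\epsilon)\mathbf 1\{H\ge k\}]$. Since $p(x)\exp(-\|x-u\|/\epsilon)=p_0$,
$$\sum_{k\le n}G_k=p_0\sum_{s\le S}\Pr(\text{fewer than }n\text{ hits before round }\tau(s))\ge\Pr(H<n)/\epsilon.\tag{11}$$

**Bounding $G_k$.** Fix indices $0=s_0<s_1<\dots<s_k\le S$. For $s_{i-1}<s\le s_i$, let $y_{i,s}$ be the point that would be played in round $\tau(s)$ if the earlier hits were exactly in rounds $\tau(s_1),\dots,\tau(s_{i-1})$. Put $y_i=y_{i,s_i}$. Summing over the indices of the first $k$ hits gives
$$G_k=\sum_{s_1<\dots<s_k}\mathbb E_{\tau,u}\Bigl[\exp(-\|y_k-u\|/\epsilon)\prod_{i\le k}\Bigl(p(y_i)\prod_{s_{i-1}<s<s_i}(1-p(y_{i,s}))\Bigr)\Bigr].$$

Let $F(t_1,\dots,t_{i-1};t)\in[0,J]$ be the total movement through round $t$ when the earlier hits are at $t_1,\dots,t_{i-1}$. Then
$$\|y_{i,s}-y_i\|\le F(\tau(s_1),\dots,\tau(s_{i-1});\tau(s_i))-F(\tau(s_1),\dots,\tau(s_{i-1});\tau(s)).$$
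Both argument vectors have laws within $\delta$ of $\pi_i$, so $\mathbb E\|y_{i,s}-y_i\|\le2J\delta$. All factors in the formula for $G_k$ lie in $[0,1]$. Replacing every $y_{i,s}$ by $y_i$ therefore changes each summand by at most $2SJ\delta/\epsilon$.

The summand now depends on $\tau$ only through $(\tau(s_1),\dots,\tau(s_k))$. Replacing the law of this vector by $\pi_k$ changes it by at most $\delta$ more.

After both replacements, $(y_1,\dots,y_k)$ is independent of $u$ and its law does not depend on the indices. Moreover, for any fixed points,
$$\sum_{s_1<\dots<s_k}\ \prod_{i\le k}p(y_i)(1-p(y_i))^{s_i-s_{i-1}-1}\le1 .$$
Integrating over all of $\mathbb R^d$ shows that $\mathbb E\exp(-\|y-u\|/\epsilon)\le d!\,\epsilon^d$ for every fixed $y$. Hence
$$G_k\le d!\,\epsilon^d+S^n(1+2SJ/\epsilon)\delta\le2\,d!\,\epsilon^d .$$
By (11), $\Pr(H<n)\le2\,d!\,n\,\epsilon^{d+1}=1/2$. □
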